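# Beyond Lipschitz continuity, the symmetric and Clarke subdifferentials can fail to be convexificators at every point

Claude

*Autonomous unpublished manuscript*

**Abstract** To cover bilevel problems with continuous data, Dempe and Gadhi showed that the symmetric subdifferential of a continuous function is a convexificator wherever it is upper semicontinuous. We determine what a modulus of continuity can guarantee in place of this hypothesis. For every non-Lipschitz concave modulus and every $n\ge2$, we construct a function on $\mathbb R^n$ with that modulus for which neither the symmetric nor the Clarke subdifferential is a convexificator at any point. It is the value function of a lower level problem with $C^\infty$ data. For continuous functions of one variable, the sets on which the symmetric subdifferential fails are exactly the $G_\delta$ sets of measure zero. In two variables, one-sided calmness prevents this failure outside countably many Lipschitz curves.

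**Keywords** Bilevel optimization · Clarke subdifferential · Convexificator · Modulus of continuity · Symmetric subdifferential · Value function

**Mathematics Subject Classification** Primary 49J52 · Secondary 26B05 · 90C31

## 1 Introduction

Consider a bilevel program whose lower level problem is

$$
\underset{y}{\text{Minimize }}\ g(x,y)\quad\text{subject to: }\ G(x,y)\cap(-\mathbb R^q_+)\neq\emptyset ,
$$

and let $V(x)$ be its optimal value. Optimality conditions based on the constraint $g(x,y)\le V(x)$ require a generalized derivative of $V$, which need not be locally Lipschitz even for smooth data. Dempe and Gadhi [5] use the convexificators of Jeyakumar and Luc [8]. Later work also uses upper convexificators, see e.g. [6].

Such a condition applies to a classical subdifferential only where that subdifferential is a convexificator. For locally Lipschitz functions, the Clarke and Mordukhovich subdifferentials always are [8]. For continuous functions, Proposition 1 of [5] gives this property for the symmetric subdifferential at its points of Hausdorff upper semicontinuity. It is the example offered there of a convexificator outside the Lipschitz class.

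Failure at a point or along a curve is elementary (Example 1). One could still hope for the property almost everywhere, on a dense set, or at least somewhere, particularly for Hölder functions. We know of no earlier result that decides this. Lassonde [10] relates Dini derivatives to subgradients, but his formulas use subgradients at neighbouring points. The pathological functions of [2,4] have very large subdifferentials, which does not harm the convexificator property.

We show that all these hopes fail in two or more variables. Let $N(f)$ be the set of points at which the symmetric subdifferential of $f$ is not a convexificator. Among the functions on $\mathbb R^n$ with a given concave modulus of continuity $\omega$, the situation is as follows.

* If $\omega(t)=O(t)$ as $t\searrow0$, then $N(f)$ is always empty, as is well known.
* If $\omega(t)/t\to\infty$ and $n=1$, the sets $N(f)$ are exactly the $G_\delta$ sets of measure zero (Theorem 2).
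* If $\omega(t)/t\to\infty$ and $n\ge2$, then $N(f)=\mathbb R^n$ for some $f$. This remains true when the symmetric subdifferential is enlarged by the Clarke subdifferential (Theorem 1).

The last statement is the main result. It applies, for instance, to moduli behaving like $t\log\log(1/t)$. We also prove a positive result for all continuous functions of two variables (Theorem 3), which shows that the curves in our construction are unavoidable.

The construction inserts sharp valleys and crests by repeated corrugation, an idea taken from convex integration [7]. A continuous direction field is built at the same time and confines every subgradient to a half-plane. A $C^1$ shear then bends the valleys and crests away from almost all their tangent lines. The remaining null set is handled by a classical type of monotone function, see Zahorski [14].

Section 2 collects definitions and tools. Section 3 contains the construction, and Section 4 treats one and two variables.

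## 2 Preliminaries

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuous. We write $f_d^-(x,v)$ and $f_d^+(x,v)$ for the lower and upper limits of $[f(x+tv)-f(x)]/t$ as $t\searrow0$.

**Definition 1** [8] A closed set $C\subset\mathbb R^n$ is an *upper convexificator* of $f$ at $x$ if
$$f_d^-(x,v)\le\sup_{\xi\in C}\langle\xi,v\rangle\quad\text{for all }v,$$
and a *lower convexificator* if $f_d^+(x,v)\ge\inf_{\xi\in C}\langle\xi,v\rangle$ for all $v$. It is a *convexificator* if it is both.

Unbounded sets are allowed. The choice $v=0$ excludes the empty set.

The Fréchet subdifferential $\widehat\partial f(x)$ consists of the vectors $\xi$ with $f(x+u)\ge f(x)+\langle\xi,u\rangle+o(\|u\|)$. We call the elements of $\widehat\partial f(x)\cup[-\widehat\partial(-f)(x)]$ *semigradients* of $f$ at $x$.

**Definition 2** [11,12] The limiting subdifferential $\partial f(x)$ is the set of limits of $\xi_k\in\widehat\partial f(x_k)$ with $x_k\to x$. The singular subdifferential $\partial^\infty f(x)$ is the set of limits of $\lambda_k\xi_k$, with such $\xi_k$ and $\lambda_k\searrow0$. The symmetric and Clarke subdifferentials are
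$$\partial^0f(x):=\partial f(x)\cup[-\partial(-f)(x)],\qquad \partial^cf(x):=\operatorname{cl\,co}\,[\partial f(x)+\partial^\infty f(x)].$$

The last formula agrees with Clarke's definition [3], by [11, Theorem 3.57]. In particular, $\partial^cf(x)$ is empty exactly when $\partial f(x)$ is. Both $\partial^0f(x)$ and $\partial^cf(x)$ are contained in
$$\partial^\sharp f(x):=\operatorname{cl\,co}\big(\partial^cf(x)\cup[-\partial^c(-f)(x)]\big).$$

The maps $\partial f$ and $\partial^0f$ have closed graphs. We use three further standard facts [12, Chapters 8–10].

**(F1)** If continuous functions $f_l$ converge uniformly to $f$ and $\xi\in\widehat\partial f(x)$, there are $x_l\to x$ and $\xi_l\in\widehat\partial f_l(x_l)$ with $\xi_l\to\xi$.

**(F2)** If $h$ is finite and convex and $x$ is a local minimizer of $f+h$, then $0\in\partial f(x)+\partial h(x)$.

**(F3)** If $h$ is locally Lipschitz, then $\partial h(x)$ is nonempty and compact, and $h_d^-(x,v)\ge\min_{\xi\in\partial h(x)}\langle\xi,v\rangle$.

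**Example 1** Let $f(x)=\big|\|x\|^2-1\big|^{1/3}$ on $\mathbb R^2$. On the unit circle, $\partial^\sharp f(x)=\mathbb Rx$. For a unit tangent vector $v$ we have $f(x+tv)=|t|^{2/3}$, so $\partial^\sharp f(x)$ is not an upper convexificator there.

We call $f$ *calm from below* at $\bar x$ if $f(x)\ge f(\bar x)-L\|x-\bar x\|$ for some $L\ge0$ and all $x$ near $\bar x$. It is *calm* if both $f$ and $-f$ are calm from below. The following is a standard infimal convolution argument.

**Proposition 1** *If $f$ is calm from below at $\bar x$, then $\partial f(\bar x)$ is a lower convexificator. If $f$ is calm at $\bar x$, then $\partial^0f(\bar x)$ is a convexificator.*

*Proof* Let $\bar x=0$, $f(0)=0$ and $f\ge-L\|\cdot\|$ on a closed ball $B$ about $0$. The function
$$h(x)=\min_{y\in B}\{f(y)+(L+1)\|x-y\|\}$$
is Lipschitz, with $h(0)=0$ and $h\le f$ on $B$. Every minimizer $y$ satisfies $\|y\|\le2(L+1)\|x\|$. For small $x$ and $u$ we have $f(y+u)-f(y)\ge h(x+u)-h(x)$, so $\widehat\partial h(x)\subset\widehat\partial f(y)$. Hence $\partial h(0)\subset\partial f(0)$, and (F3) gives the first assertion. Applying it also to $-f$ gives the second. □

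A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Put
$$[f]_\omega:=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\omega(\|x-x'\|)}.$$
From now on, $\omega$ is a fixed modulus with
$$\omega(t)/t\to\infty\quad(t\searrow0).\tag{1}$$

Choose $r_j\in(0,2^{-j}]$ with $\sum_{j\ge1}r_j/\omega(r_j)\le1$, and note that
$$\min\{t,r_j\}\le\omega(t)\,r_j/\omega(r_j).\tag{2}$$
The function $\Omega(t):=\sum_j r_j(1-e^{-t/r_j})$ is concave, increasing and $C^1$ on $(0,\infty)$, with $\Omega'(0+)=\infty$. By (1), (2) and dominated convergence, $\Omega(t)/\omega(t)\to0$ as $t\searrow0$.

Finally, put $\theta(t):=\max\{\sqrt t,\sqrt{t/\Omega(t)}\}$. This function is nondecreasing and $\theta(0+)=0$. For small $t$, concavity gives
$$\Omega(t\theta(t))/t\ge\sqrt{\Omega(t)/t}\to\infty\quad(t\searrow0).\tag{3}$$

We need two functions of one variable. The first is a quantitative form of a classical construction, cf. [14].

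**Lemma 1** *Let $Z\subset\mathbb R$ be a $G_\delta$ set of measure zero. There is a nondecreasing function $\varphi$ with $[\varphi]_\omega\le1$ that is calm at every point outside $Z$ and has the following property. For every $j\in\mathbb N$, each point of $Z$ has a neighbourhood on which $\varphi(s)-js$ is nondecreasing.*

*Proof* Write $Z=\bigcap_j G_j$ with $G_j$ open, and let $O_0=\mathbb R$. Given an open set $O_{j-1}\supset Z$, let $d_j$ be the distance to its complement ($d_j=\infty$ if the complement is empty). By outer regularity there is an open set $O_j$ with
$$Z\subset O_j\subset O_{j-1}\cap G_j,\qquad\int_{O_j}(1+1/d_j)\,ds\le r_j .$$
Put $\varphi(s)=\sum_{j\ge1}|O_j\cap(-\infty,s)|$. Then $[\varphi]_\omega\le1$ by (2), and $\varphi(s)-js$ is nondecreasing on each interval in $O_j$.

If $s\notin O_J$ and $j>J$, then $d_j\le t$ on $[s-t,s+t]$. Hence $O_j$ meets this interval in measure at most $r_jt$, and $|\varphi(s\pm t)-\varphi(s)|\le(J+1)t$. □

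The second function leaves almost all its tangent lines at a prescribed rate. For related phenomena concerning infinite Peano derivatives, see Laczkovich [9].

**Lemma 2** *There is $\gamma\in C^1(\mathbb R)$ with $-1\le\gamma'\le0$ such that, for almost every $s$,*
$$\theta(|t|)\le\gamma'(s)-\frac{\gamma(s+t)-\gamma(s)}{t}\le1\quad\text{for all sufficiently small }t\neq0.\tag{4}$$

*Proof* Choose reciprocals of integers $\ell_0>\ell_1>\cdots$ with $\theta(\ell_{k-1})+k\ell_{k-1}\le4^{-k-1}$ for $k\ge1$. Let $b_k:\mathbb R\to[0,1]$ be smooth and $\ell_k$-periodic, with mean $2^{-k-1}$, and nonzero on at most the fraction $2^{-k}$ of each period. Define $\gamma'=-\sum_{k\ge1}2^{-k}b_k$. The upper bound in (4) is clear.

By the Borel–Cantelli lemma, for almost every $s$ there is $k_0$ with $b_i(s)=0$ for $i\ge k_0$. The middle expression in (4) equals
$$\sum_{i\ge1}2^{-i}\Big(\frac1t\int_s^{s+t}b_i-b_i(s)\Big).$$
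The terms with $i<k_0$ add up to at least $-C|t|$, where $C$ depends on $s$. The others are nonnegative.

Let $\ell_k\le|t|<\ell_{k-1}$ with $k\ge\max\{k_0,C\}$. Full periods of $b_k$ fill at least half of the interval of integration, so the $k$th term is at least $4^{-k-1}$. The sum is therefore at least $4^{-k-1}-k\ell_{k-1}\ge\theta(|t|)$. □

## 3 Failure at every point

**Theorem 1** *Let $n\ge2$ and let the modulus $\omega$ satisfy (1). There are a function $f:\mathbb R^n\to\mathbb R$ with $[f]_\omega\le1$ and a continuous vector field $\tau:\mathbb R^n\to\mathbb R^n\setminus\{0\}$ such that, for every $x\in\mathbb R^n$:*

*(a) $\langle\xi,\tau(x)\rangle\ge-1$ for all $\xi\in\partial^\sharp f(x)$;*

*(b) if $\partial^cf(x)\ne\emptyset$, then $f_d^-(x,\pm\tau(x))=+\infty$;*

*(c) if $\partial^c(-f)(x)\ne\emptyset$, then $f_d^+(x,\pm\tau(x))=-\infty$.*

*Consequently, at every point $x$, no subset of $\partial^\sharp f(x)$ is a convexificator of $f$, and no subset of $\partial^cf(x)$ is even an upper convexificator.*

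We work in the plane and write $x=(s,y)$, calling $s$ the abscissa. For functions $F,p$ on $\mathbb R^2$, put $D_pF:=F_s+pF_y$ wherever $F$ is $C^1$.

**Definition 3** A point $x$ is a *valley point* of $(F,p)$ if
$$\frac{F\big(x+(t,\ p(x)t+r)\big)-F(x)}{|t|}\longrightarrow+\infty\quad(t\to0)$$
uniformly for $|t|\theta(|t|)\le|r|\le|t|$. It is a *crest point* if the same holds with the limit $-\infty$.

Both notions are unchanged when a function calm at $x$ is added to $F$. At a crest point, $\widehat\partial F(x)=\emptyset$. At a valley point, $\widehat\partial(-F)(x)=\emptyset$.

**Definition 4** A *configuration* $(F,p,A,E)$ consists of continuous, compactly supported functions $F,p$ on $\mathbb R^2$ with $|p|<1$, a compact set $A$ and a finite set $E\subset A$, such that:

* $F$ is $C^1$ outside $A$;
* $A\setminus E$ is the union of two relatively open subsets of $A$, one consisting of valley points and the other of crest points;
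* for each $x\in A\setminus E$, $D_pF(x')\to+\infty$ as $x'\to x$ with $x'\notin A$.

**Lemma 3** *Let $(F,p,A,E)$ be a configuration, let $K\subset\mathbb R^2\setminus A$ be compact and let $\varepsilon>0$. There is a configuration $(\tilde F,\tilde p,\tilde A,\tilde E)$ with $\tilde A\supset A$ and $\tilde E\cap A=E$ such that:*

*(i) $\tilde F=F$ and $\tilde p=p$ near $A$, and*
$$|\tilde p-p|\le\varepsilon,\qquad|\tilde F-F|\le\varepsilon\min\{1,d(\cdot,A)\},\qquad[\tilde F-F]_\omega\le\varepsilon;$$

*(ii) every semigradient $\xi$ of $\tilde F$ at a point $x\notin A$ satisfies $\xi_1+\tilde p(x)\xi_2\ge D_pF(x)-\varepsilon$;*

*(iii) $D_{\tilde p}\tilde F\ge1/\varepsilon$ on $K\setminus\tilde A$.*

*Proof* We may assume that $K\neq\emptyset$ and $\varepsilon<1-\max|p|$. Cover $K$ by a finite union $W$ of open squares with sides of slope $\pm1$, such that $\overline W\cap A=\emptyset$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth and positive exactly on $W$. Let $\beta:\mathbb R^2\to[0,1]$ be continuous and equal to $1$ on $\overline W$, with compact support $S$ disjoint from $A$.

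Choose a smooth, compactly supported function $q$ with
$$\big(1+\max_S|F_y|\big)\sup|q-p|\le\varepsilon/2.\tag{5}$$
Let $z(s,y)$ be the value at abscissa $0$ of the solution of $y'=q(s,y)$ through $(s,y)$. The function $z$ is smooth and Lipschitz, with $z_s+qz_y=0$ and $z_y>0$. Its level sets are smooth graphs of slope $q\in(-1,1)$.

For $h>0$ define the wave
$$\psi(\zeta):=\Omega\big(d(\zeta,2h\mathbb Z)\big)-\Omega\big(d(\zeta,h+2h\mathbb Z)\big).$$
It satisfies
$$|\psi|\le\Omega(h),\qquad|\psi(\zeta)-\psi(\zeta')|\le2\Omega(\min\{|\zeta-\zeta'|,h\}).\tag{6}$$
Outside $h\mathbb Z$ it is $C^1$ with $|\psi'|\ge\Omega'(h)$, and $|\psi'|$ tends to infinity at $h\mathbb Z$. Hence $w:=\operatorname{sign}(\psi')|\psi'|^{-1/2}$, extended by zero on $h\mathbb Z$, is continuous and satisfies $|w|\le\Omega'(h)^{-1/2}$. Put
$$\tilde F:=F+\chi\,\psi(z),\qquad\tilde p:=p+\beta(q-p)+\chi\,w(z),$$
$$\tilde A:=A\cup\big(\overline W\cap z^{-1}(h\mathbb Z)\big),\qquad\tilde E:=E\cup\big(\operatorname{bd}W\cap z^{-1}(h\mathbb Z)\big).$$
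Finitely many of the level curves $z=jh$ meet $\overline W$, and each meets each side of a square at most once. So $\tilde E$ is finite.

We check (i)–(iii) for small $h$. If $L\ge1$ is a Lipschitz constant of $z$, then (6) gives
$$[\chi\,\psi(z)]_\omega\le\Omega(h)[\chi]_\omega+2L\sup_{0<t\le h}\frac{\Omega(t)}{\omega(t)}\longrightarrow0\quad(h\searrow0).$$
Since $\psi$ and $w$ tend uniformly to zero and all changes take place in $S$, (i) follows.

On $\overline W$ we have $D_{\tilde p}z=\chi\,w(z)z_y$. Therefore, outside $\tilde A$,
$$D_{\tilde p}\tilde F=D_pF+\big[(\tilde p-p)F_y+\psi(z)D_{\tilde p}\chi\big]+\chi^2z_y|\psi'(z)|^{1/2}.\tag{7}$$
By (5), for small $h$ the bracket has absolute value at most $\varepsilon$ everywhere outside $A$. The last term is nonnegative, and it tends to infinity uniformly on $K\setminus\tilde A$ as $h\searrow0$. This proves (iii), and also (ii) outside $\tilde A$.

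At $x\in\tilde A\setminus A$ we have $\tilde p(x)=q(x)$. The restriction of $\tilde F$ to the level curve of $z$ through $x$ is $C^1$ near $x$. Its derivative with respect to $s$ is the right side of (7) without the last term. Every semigradient $\xi$ at $x$ has $\xi_1+q(x)\xi_2$ equal to this derivative. This completes (ii).

It remains to verify Definition 4. Nothing has changed near $A$, so let $x\in W$ with $z(x)\in h\mathbb Z$. By (7), $D_{\tilde p}\tilde F(x')\to\infty$ as $x'\to x$ outside $\tilde A$.

Suppose that $z(x)\in2h\mathbb Z$, and let $x'=x+(t,q(x)t+r)$ with $|t|\theta(|t|)\le|r|\le|t|$. Then
$$z(x')-z(x)=z_y(x)r+O(t^2),\qquad|r|\ge|t|^{3/2}.$$
So for small $t$ we have $c|r|\le|z(x')-z(x)|\le h$, with a constant $c\in(0,1)$. Consequently,
$$\tilde F(x')-\tilde F(x)=\chi(x')\big[\psi(z(x'))-\psi(z(x))\big]+O(|t|)\ge c\,\chi(x')\,\Omega\big(|t|\theta(|t|)\big)-O(|t|).$$
By (3), $x$ is a valley point. Since $\psi(\zeta+h)=-\psi(\zeta)$, the points of $W$ with $z\in h+2h\mathbb Z$ are crest points. Both new sets are relatively open in $\tilde A$. □

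*Proof of Theorem 1* It suffices to treat $n=2$. For $n>2$, let $f$ and $\tau$ depend on the first two variables only, and let the other components of $\tau$ be zero.

**First Step: iteration.** Start from $(F_0,p_0,A_0,E_0)=(0,0,\emptyset,\emptyset)$. Write $D_k:=D_{p_k}F_k$, a continuous function outside $A_k$.

Given the configuration with index $k-1$, choose an open set $I_k\subset\mathbb R$ of measure at most $2^{-k}$ containing the abscissas of $E_{k-1}$. Put
$$K_k:=\{x=(s,y)\notin A_{k-1}:\ \|x\|\le k,\ s\notin I_k,\ D_{k-1}(x)\le k\}.$$
This set cannot accumulate at $E_{k-1}$, by the choice of $I_k$. It cannot accumulate at $A_{k-1}\setminus E_{k-1}$, by Definition 4. Hence it is compact. Lemma 3 with $K=K_k$ and $\varepsilon=2^{-k}$ defines the next configuration. By (ii) and (iii),
$$D_k(x)\ge k-1\quad\text{if }x=(s,y)\notin A_k,\ \|x\|\le k,\ s\notin I_k.\tag{8}$$

For $l\ge k$, every semigradient $\xi$ of $F_l$ at a point $x\notin A_k$ satisfies
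$$\xi_1+p_l(x)\xi_2\ge D_k(x)-\sum_{k<i\le l}2^{-i}.\tag{9}$$
This follows by induction on $l$, using (i) if $x\in A_{l-1}$ and (ii) otherwise.

By (i), $F_k\to F$ and $p_k\to p$ uniformly, and $[F]_\omega\le1$. Moreover, $p=p_k$ on $A_k$ and $|F-F_k|\le d(\cdot,A_k)$. Thus each point of $A_k\setminus E_k$ keeps its type, valley or crest, for $(F,p)$.

**Second Step: removal of a null set.** Let $Z$ be a $G_\delta$ set of measure zero containing $\limsup_kI_k$ and all $s$ for which (4) fails. It contains the abscissas of every $E_k$. Take $\varphi$ from Lemma 1 and put
$$H(s,y):=F(s,y)+\varphi(s).$$
Points of $A_k$ with abscissa outside $Z$ keep their type for $(H,p)$, because $\varphi$ is calm outside $Z$.

Let $\varphi_l$ be mollifications of $\varphi$ with radii tending to zero. Then $\varphi_l'\ge0$ and $F_l+\varphi_l\to H$ uniformly. By (9) and (F1), every semigradient $\xi$ of $H$ at $x\notin A_k$ satisfies
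$$\xi_1+p(x)\xi_2\ge D_k(x)-1.\tag{10}$$
If $\varphi(s)-js$ is nondecreasing near the abscissa of $x$, then $\varphi_l'\ge j$ nearby for large $l$, and $j$ can be added to the right side. By continuity of $p$ and $D_k$, both statements extend to all $\xi\in\partial^0H(x)$.

Taking $k=0$, we obtain
$$\xi_1+p(x)\xi_2\ge-1\quad\text{for all }x\in\mathbb R^2,\ \xi\in\partial^0H(x),\tag{11}$$
and also $\partial^0H(s,y)=\emptyset$ for $s\in Z$. If $s\notin Z$ and $x=(s,y)\notin\bigcup_kA_k$, then (8) holds for all large $k$, and (10) again gives $\partial^0H(x)=\emptyset$.

**Third Step: if $\partial H(x)\neq\emptyset$, then $x$ is a valley point.** By the second step, the abscissa of $x$ is not in $Z$, and $x\in A_k\setminus E_k$ for some $k$. Choose $x_j\to x$ and a convergent sequence $\xi^j\in\widehat\partial H(x_j)$.

Since $D_k$ tends to infinity at $x$, (10) forces $x_j\in A_k$ for large $j$. The abscissa of $x_j$ is not in $Z$, because $\partial^0H(x_j)\ne\emptyset$. If $x$ were a crest point, relative openness would make $x_j$ a crest point of $(H,p)$ for large $j$. This contradicts $\widehat\partial H(x_j)\neq\emptyset$.

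In the same way, $\partial(-H)(x)\ne\emptyset$ implies that $x$ is a crest point.

**Fourth Step: the shear.** With $\gamma$ from Lemma 2, put
$$T(s,y):=(s,y-\gamma(s)),\qquad f:=\tfrac14H\circ T,\qquad\tau(x):=\big(1,\ p(Tx)+\gamma'(s)\big).$$
The map $T$ is a $C^1$ diffeomorphism with Lipschitz constant at most $2$. Since $[H]_\omega\le2$, we get $[f]_\omega\le1$.

We have $\widehat\partial(\pm f)(x)=\frac14T'(x)^{\top}\widehat\partial(\pm H)(Tx)$, and the same holds for the limiting subdifferentials. As $T'(x)\tau(x)=(1,p(Tx))$, (11) gives $\langle\xi,\tau(x)\rangle\ge-1$ on $\partial^0f(x)$ for every $x$. Continuity of $\tau$ then gives $\langle\xi,\tau(x)\rangle\ge0$ on $\partial^\infty f(x)$ and on $-\partial^\infty(-f)(x)$. This proves (a).

Suppose that $\partial^cf(x)\neq\emptyset$. By the third step, $Tx$ is a valley point of $(H,p)$ and $s\notin Z$. Now
$$T(x+t\tau(x))=Tx+\big(t,\ p(Tx)t+r\big),\qquad r=\gamma(s)+\gamma'(s)t-\gamma(s+t).$$
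By (4), $|t|\theta(|t|)\le|r|\le|t|$ for small $t$ of either sign. Definition 3 gives (b), and (c) follows in the same way.

For the last assertion, recall that the empty set is never an upper convexificator. In case (b), the upper inequality fails for $\partial^\sharp f(x)$ in the direction $-\tau(x)$, since its right side is at most $1$ by (a). In case (c), the lower inequality fails in the direction $\tau(x)$. In the remaining case, $\partial^\sharp f(x)$ is empty. □

Cases (b) and (c) both occur on dense sets, since Fréchet subgradients of a continuous function exist densely. Empty subdifferentials cannot be avoided altogether, as the next statement shows.

**Proposition 2** *Let $f:\mathbb R^n\to\mathbb R$ be continuous. At every $x\in N(f)$ outside a set of first category, $\partial f(x)$ or $\partial(-f)(x)$ is empty.*

*Proof* For rational $c$ and $\delta>0$, let $R_{c,\delta}(x)$ be the set of unit vectors $v$ with $f(x+tv)\ge f(x)+ct$ for $0\le t\le\delta$. These maps have closed graphs. They are therefore all inner semicontinuous outside one set of first category [12, Theorem 5.55].

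Let $x$ be outside that set, and let $\eta=\lim\eta_k$ with $\eta_k\in-\widehat\partial(-f)(x_k)$ and $x_k\to x$. If $\|v\|=1$ and $f_d^-(x,v)>c$, then $v\in R_{c,\delta}(x)$ for some $\delta$. Choose $v_k\in R_{c,\delta}(x_k)$ with $v_k\to v$. Then $\langle\eta_k,v_k\rangle\ge c$, so $\langle\eta,v\rangle\ge c$. Thus $\{\eta\}$ is an upper convexificator. The same argument for $-f$ finishes the proof. □

We return to the lower level problem. Smooth bilevel problems are known to produce very irregular value functions [1], and the following realization is in that spirit.

**Corollary 1** *Let $n\ge2$ and let $\omega$ satisfy (1). There is $G\in C^\infty(\mathbb R^n\times\mathbb R)$, convex in its last variable, such that*
$$V(x)=\min\{y:\ G(x,y)\le0\}$$
*is finite, $[V]_\omega\le1$, and $\partial^\sharp V(x)$ is a convexificator of $V$ at no point $x$.*

*Proof* Take $f$ from Theorem 1. Enumerate the pairs $(B_j,a_j)$, where $B_j$ is an open ball with rational centre and radius, $a_j\in\mathbb Q$, and $f>a_j$ on $B_j$. Let $\beta_j\ge0$ be smooth and positive exactly on $B_j$. Let $\kappa\ge0$ be smooth, convex and positive exactly on $(0,\infty)$. For sufficiently small $c_j>0$, the series
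$$G(x,y)=\sum_jc_j\beta_j(x)\kappa(a_j-y)$$
converges locally uniformly with all derivatives. We have $G(x,y)\le0$ exactly when $y\ge f(x)$, so $V=f$. □

**Remark 1** This lower level problem has no Slater point. Its data are smooth, so their gradients are bounded, upper semicontinuous convexificators, as required in [5].

## 4 Special cases

In one variable, classical arguments give a complete description. It shows that Theorem 1 needs $n\ge2$.

**Theorem 2** *For a continuous function $f:\mathbb R\to\mathbb R$, the set $N(f)$ equals $\{x:\partial^0f(x)=\emptyset\}$ and is a $G_\delta$ set of measure zero. If $\omega$ satisfies (1), every $G_\delta$ set of measure zero equals $N(f)$ for some $f$ with $[f]_\omega\le1$.*

*Proof* For an open interval $J$, the slopes of the chords of $f$ in $J$ form an interval $S(J)$. By Rolle's argument, each of them is a semigradient at some point of $J$. Conversely, comparing left and right difference quotients shows that every semigradient in $J$ lies in $\operatorname{cl}S(J)$. Hence
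$$\partial^0f(x)=\bigcap_{J\ni x}\operatorname{cl}S(J).$$

If this intersection is nonempty, its infimum and supremum are the limits of those of $S(J)$ as $J$ shrinks to $x$. It is then a convexificator. If it is empty, then $f'(x)=\pm\infty$, which happens only on a null set [13, Chapter IX]. The sets $\{x:\partial^0f(x)\cap[-k,k]\neq\emptyset\}$ are closed, so $N(f)$ is a $G_\delta$ set.

For the converse, take $f=\varphi$ from Lemma 1. The displayed formula gives $\partial^0f=\emptyset$ on $Z$, and Proposition 1 applies outside $Z$. □

In the planar function of Theorem 1, all semigradients occur on countably many curves. The next theorem shows that this holds for every continuous $f$ with $N(f)=\mathbb R^2$. By Example 1, its exceptional curves cannot be omitted.

**Theorem 3** *Let $f:\mathbb R^2\to\mathbb R$ be continuous. Outside countably many rotated Lipschitz graphs, $\partial f(x)$ is a convexificator at every point where $f$ is calm from below. Hence, outside countably many such graphs, $\partial^0f(x)$ is a convexificator wherever $f$ or $-f$ is calm from below.*

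*Proof* Let $B$ be the set of points where $f$ is calm from below and $\partial f(x)$ is not a convexificator. By Proposition 1, each $x\in B$ has a unit vector $v_x$ for which the upper inequality fails. Choose $a\in\mathbb Q^2$ with $\langle a,v_x\rangle$ strictly between the two sides of that inequality.

Split $B$ into countably many parts and subtract $\langle a,\cdot\rangle$ from $f$. We may then assume that there is $L\ge1$ such that, for all $x\in B$,
$$\langle\xi,v_x\rangle<0\quad\text{for all }\xi\in\partial f(x),\tag{12}$$
$$f(x+tv_x)\ge f(x)+t/L,\qquad f(x+u)\ge f(x)-L\|u\|\qquad(0\le t\le1/L,\ \|u\|\le1/L).\tag{13}$$

Fix $x\in B$. Choose orthonormal coordinates with $x=0$ and $v_x=e_1$, and let $f(0)=0$. We claim that there is no pair of sequences $x_j^\pm=(s_j^\pm,y_j^\pm)\in B\setminus\{0\}$ with
$$x_j^\pm\to0,\qquad v_{x_j^\pm}\to e_1,\qquad\pm y_j^\pm\ge|s_j^\pm|.$$

Suppose there is. Let $l_j^\pm$ be the affine function whose graph passes through $x_j^\pm$ in the direction $v_{x_j^\pm}$. Put
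$$C=2L^2+1,\qquad\Lambda=L(2C+1),\qquad\Phi=f+\Lambda\,d(\cdot,\mathbb R_+e_1).$$
Fix $\rho\in(0,1/(2L))$ and take $j$ large.

We first show that $\Phi\ge0$ on both graphs over $[0,\rho]$. Write $m=|y_j^\pm|$, so that $f(x_j^\pm)\ge-2Lm$.

* If $Cm\le s\le\rho$, then $(s,l_j^\pm(s))=x_j^\pm+tv_{x_j^\pm}$ with $2L^2m\le t\le1/L$. So $f\ge0$ there by (13).
* If $0\le s\le Cm$, then $\pm l_j^\pm(s)\ge m/2$, because the slope tends to zero. The norm of the point is then at most $2C+1$ times its distance from $\mathbb R_+e_1$. So $\Phi\ge0$ there by (13).

The compact set
$$Q=\big\{(s,y):\ |s|\le\rho,\ \min\{l_j^-(s),0\}\le y\le\max\{l_j^+(s),0\}\big\}$$
has $0$ in its interior and lies in the ball of radius $2\rho$. We have $\Phi\ge0$ on the rest of its boundary as well. On the parts with $s\le0$ or $y=0$, this follows from (13). On the part with $s=\rho$, it follows for large $j$ from continuity and $f(\rho,0)>0$.

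Since $\Phi(0)=0$, the minimum of $\Phi$ over $Q$ is attained at an interior point $u$. The distance to $\mathbb R_+e_1$ is convex, $1$-Lipschitz and nonincreasing along $e_1$. Hence (F2) gives $\xi\in\partial f(u)$ with $\|\xi\|\le\Lambda$ and $\xi_1\ge0$. Letting $\rho\searrow0$ produces $\xi\in\partial f(0)$ with $\xi_1\ge0$, contrary to (12). This proves the claim.

Thus each $x\in B$ has a unit vector $\nu_x\perp v_x$ and a number $\delta_x>0$ with the following property. If $x'\in B\setminus\{x\}$ and $\|x'-x\|+\|v_{x'}-v_x\|<\delta_x$, then the angle between $x'-x$ and $\nu_x$ exceeds $\pi/4$.

Split $B$ into countably many parts such that, in each part, this closeness condition holds for all pairs and every $\nu_x$ is within the angle $\pi/8$ of a fixed vector $\nu$. Within a part, no nonzero difference of two points is within the angle $\pi/8$ of $\pm\nu$. Each part therefore lies on a Lipschitz graph over $\nu^\perp$.

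The last assertion follows by applying the first to $f$ and to $-f$. □

## 5 Conclusion

In two or more variables, no modulus of continuity weaker than the Lipschitz one can replace upper semicontinuity in Proposition 1 of [5]. This is so even if the conclusion is wanted at only one unspecified point, the Clarke subdifferential is allowed, and the function is the value function of a smooth convex lower level problem. Pointwise hypotheses can replace it: calmness suffices in every dimension, and in the plane one-sided calmness suffices outside countably many curves. We have not settled whether Theorem 3 has an analogue in three or more variables.
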